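\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\Hs}{H_{\mathrm{sum}}}
\newcommand{\Hm}{H_{\mathrm{max}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Sample Cost of Disjoint Centroids\\ in a Gaussian Block Model with Many Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nearest disjoint centroid classifier of Fraiman and Li scores each class on its own subset of the features. We determine how many training samples this restriction costs in a model where the Bayes rule itself obeys it. Each of $kd$ centered Gaussian features is assigned independently and uniformly to one of $k$ classes, and has variance $1-\delta$ in that class and $1$ in the others. Suppose that $k\to\infty$, $\delta\to0$, $d\delta^4=o(k\log k)$, and $d\delta^2=k^{\gamma+o(1)}$ with $\gamma>0$ and $\gamma\notin\{1,2\}$. We find the sample size needed for vanishing error, including its leading constant, both for unrestricted classifiers and for classifiers that compare arbitrary scores on disjoint subsets. The ratio of the two is $1$ for $\gamma\le1/2$, a larger constant for $1/2<\gamma<1$, $k^{\gamma-1+o(1)}$ for $1<\gamma<2$, and $k/(2\log k)$ for $\gamma>2$. In one example, the sample sizes per class are $8\log k$ and $4k$. Nearest disjoint centroids attain the disjoint threshold, so no change of distance or training algorithm can lower it. With overlapping subsets, the same classifier comes within a factor $\pi/2$ of the unrestricted threshold.
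\end{abstract}

\section{Introduction}\label{sec:intro}
Many classification methods compute one score per class and predict the class with the best score. In high dimensions, they must also decide which features enter each score. The nearest centroid classifier uses all of them, and the nearest shrunken centroid classifier \citep{tibshirani} removes those that appear uninformative.

\citet{fraiman} proposed the nearest disjoint centroid classifier, in which each feature enters the score of at most one class. They proved that minimizing their empirical squared-distance risk is consistent when the numbers of features and classes are fixed. They also considered a block model in which each class has its own block of low-variance features. The true blocks minimize the risk in this model (their Corollary~3), and the method performs well on its Gaussian version (their Simulation~2). Their discussion suggests two directions for improvement: using the disjoint subsets in other ways, and allowing the subsets to intersect.

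Sharp limits for classification with many weak features were obtained for two classes by \citet{donoho2008}, \citet{jin} and \citet{ingster}. \citet{abramovich} gave separation conditions for a growing number of classes, and \citet{moryoussef} found a phase boundary when the number of classes is logarithmic in the number of features. These papers concern differences in means, and they do not restrict how classes share features. Closer to our question, \citet{daniely} showed that a multiclass learner can need more samples when its output must lie in the family containing the target. Their example is a combinatorial family in the distribution-free setting, and its gap is logarithmic in the number of classes.

In this paper, we measure the cost of disjoint subsets in the Gaussian block model, with features placed in blocks independently at random and with the number of classes $k$ tending to infinity. The Bayes rule uses disjoint subsets, so the restriction costs nothing once the blocks are known. We show that it can nevertheless multiply the required sample size by $k/(2\log k)$. With few samples, a feature carries a little evidence about every class, and a disjoint classifier can use that evidence in only one score. Our lower bound allows arbitrary scores on the subsets and unlimited computation. In each regime where we compute the disjoint threshold, nearest disjoint centroids attain it. In each regime where we compute the unrestricted threshold, overlapping centroids attain it up to a factor of at most $\pi/2$.

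Section~\ref{sec:problem} describes the model, and Section~\ref{sec:theory} states the results. In Section~\ref{sec:proof}, we prove the main theorem, which bounds the best accuracy in terms of two information quantities. In Section~\ref{sec:algorithm}, we give simple centroid algorithms and find the thresholds for large blocks. In Section~\ref{sec:selection}, we add feature selection and treat smaller blocks. Section~\ref{sec:discussion} discusses the scope of the results.

\section{Problem Formulation}\label{sec:problem}
There are $k$ classes and $p=kd$ features. We write $[k]=\{1,\ldots,k\}$, $u=1/k$ and $\rho=1-\delta$, where $0<\delta\le\bar\delta$ for a fixed $\bar\delta<1$. The hidden block labels $\theta_1,\ldots,\theta_p$ are independent and uniform on $[k]$, so $d$ is the expected size of a block. Given $\theta$, an observation from class $j$ has independent centered Gaussian coordinates. Coordinate $i$ has variance $\rho$ if $\theta_i=j$, and variance $1$ otherwise.

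The training set $\mathcal D$ contains $m$ observations from each class. The test label $Y$ is uniform on $[k]$ and independent of $(\theta,\mathcal D)$, and $X=(X_1,\ldots,X_p)$ is an observation from class $Y$. All observations are independent given $\theta$. A learner knows $k$, $d$ and $\delta$, may be randomized, and turns $\mathcal D$ into a classifier $\hat Y$. Its accuracy is $P(\hat Y=Y)$, where the probability is also over $\theta$ and $\mathcal D$.

For $I\subset[p]$, let $X(I)=(X_i)_{i\in I}$. A classifier is \emph{disjoint} if it has the form
\begin{equation}\label{eq:rule}
\hat Y=\argmin_{1\le j\le k} f_j(X(I_j)),
\end{equation}
where $I_1,\ldots,I_k$ are pairwise disjoint, the $f_j$ are measurable functions with values in $[-\infty,\infty]$, and ties go to the smallest index. The subsets need not cover $[p]$. Both the subsets and the scores may depend on $\mathcal D$ in any way.

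A \emph{centroid classifier} is a rule of the form (\ref{eq:rule}), with subsets that may overlap, whose scores are
\[
\|X(I_j)\|_{dn}^2=\frac1{|I_j|}\sum_{i\in I_j}X_i^2 .
\]
An empty subset has score $+\infty$. This is the squared dimensionality-normalized distance to the class mean, which is zero. When the subsets are disjoint, it is the nearest disjoint centroid (NDC) classifier of \citet{fraiman} with the population centroids.

For $0\le a\le1$, let $F_a=a\,\mathcal N(0,\rho)+(1-a)\,\mathcal N(0,1)$, and let
\[
g(x)=\frac{dF_1}{dF_0}(x)=\rho^{-1/2}\exp\left(-\frac{\delta x^2}{2\rho}\right).
\]
When $\theta$ is known, the Bayes rule maximizes $\prod_{i:\theta_i=j}g(X_i)$ over $j$. It is therefore disjoint for every $\theta$, and it is an NDC classifier when the blocks have equal sizes.

Let $A_\all(m)$ be the supremum of the accuracy over all learners, and let $A_\dis(m)$ be the supremum over learners that output disjoint classifiers. A learner may ignore surplus observations, so both are nondecreasing in $m$. We call a sequence $m^*$ a \emph{threshold} for $A$ if, for every $\eps\in(0,1)$,
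\[
A(m)\to1\ \text{ when }m\ge(1+\eps)m^*,\qquad
\limsup A(m)<1\ \text{ when }m\le(1-\eps)m^*.
\]
Limits are taken as $k\to\infty$, and $d$, $\delta$ and $m$ may depend on $k$. Logarithms are natural. The letter $C$ denotes positive constants that depend only on $\bar\delta$. We write $\sim$ when a ratio tends to $1$, and $\asymp$ when it is bounded above and below by positive constants.

\section{Theoretical Results}\label{sec:theory}
Let $S_{ij}$ be the sum of the squares of feature $i$ over the training observations from class $j$. The corresponding likelihood ratio and posterior probability are
\[
L_{ij}=\rho^{-m/2}\exp\left(-\frac{\delta S_{ij}}{2\rho}\right),\qquad
\pi_{ij}=P(\theta_i=j\mid\mathcal D)=\frac{L_{ij}}{\sum_{l}L_{il}}.
\]
The $\theta_i$ are independent given $\mathcal D$. Hence, given $\mathcal D$ and $Y=j$, the law of $X$ is
\[
P_j=\bigotimes_{i=1}^pF_{\pi_{ij}}.
\]
Given $Y$, the tuples $(\theta_i,S_{i1},\ldots,S_{ik},X_i)$ are i.i.d.\ over $i$. We write $S_j$, $L_j$ and $\pi_j$ when discussing a single feature.

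Let $\kappa(a)=\mathrm{KL}(F_a\,\|\,F_u)$ be the Kullback--Leibler divergence, and define
\[
\Hs=d\,\E\sum_{j=1}^k\kappa(\pi_j),\qquad
\Hm=d\,\E\max_{1\le j\le k}\kappa(\pi_j).
\]
Our main result says that requiring disjoint subsets replaces the sum by the maximum.

\begin{theorem}\label{thm:main}
The following hold for all sequences $d$, $m$ and $\delta\le\bar\delta$.
\begin{enumerate}
\item[(a)] If $\liminf\Hs/\log k>1$, then $A_\all(m)\to1$. If $\limsup\Hs/\log k<1$, then $A_\all(m)\to0$.
\item[(b)] If $\liminf\Hm/\log k>1$, then $A_\dis(m)\to1$. In every case,
\begin{equation}\label{eq:main}
A_\dis(m)\le\frac{\big(\sqrt{\Hm}+C\sqrt{\Hs/k}\big)^2}{\log k}+o(1).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}. Since $\Hs\le k\Hm$, the bound (\ref{eq:main}) is always at most $C\Hm/\log k+o(1)$. When $\Hs=o(k\log k)$, it gives $A_\dis(m)\le\Hm/\log k+o(1)$.

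To obtain explicit thresholds, we assume that
\begin{equation}\label{eq:gamma}
d\delta^2=k^{\gamma+o(1)}\quad\text{for a fixed }\gamma>0.
\end{equation}
The quantity $d\delta^2$ measures the separation between two classes when the blocks are known. We begin with large $\gamma$.

\begin{theorem}\label{thm:weak}
Assume (\ref{eq:gamma}) and $d\delta^4=o(k\log k)$, and fix $\eps>0$.
\begin{enumerate}
\item[(a)] If $\gamma>1$, then $A_\all$ has the threshold
\[
m_\all=\frac{8k\log k}{d\delta^4}.
\]
When $m\ge(\pi/2+\eps)m_\all$, a centroid classifier with overlapping subsets has accuracy tending to $1$.
\item[(b)] If $\gamma>2$, then $A_\dis$ has the threshold
\[
m_\dis=\frac{4k^2}{d\delta^4}.
\]
More precisely, if $m/m_\dis\to\xi\in(0,\infty)$, then $A_\dis(m)\to\min(1,\xi)$, and NDC classifiers attain this limit.
\end{enumerate}
\end{theorem}

The condition $d\delta^4=o(k\log k)$ says that $m_\all\to\infty$. As an example, take $\delta=1/k$ and $d=k^5$. To leading order, the best classifier needs $8\log k$ observations per class, and $4\pi\log k$ suffice for overlapping centroids. The best disjoint classifier needs $4k$.

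For smaller $\gamma$, the thresholds involve the functions
\[
\Psi_\delta(t)=\frac1{\delta^2}\log\int g^t\,dF_0=-\frac{(t-1)\log(1-\delta)+\log(1+(t-1)\delta)}{2\delta^2},\qquad t\ge0,
\]
and their limit $\Psi_0(t)=t(t-1)/4$ as $\delta\to0$. Each is smooth and strictly convex, and vanishes at $0$ and $1$. Suppose that $\delta\to\delta_0\in[0,1)$. Let $\Psi=\Psi_{\delta_0}$ and $\varphi_\gamma(t)=t-1-\gamma\max(1,t/2)$, and define
\[
c_\all(\gamma)=\sup_{1<t\le2}\frac{\varphi_\gamma(t)}{\Psi(t)}\quad(0<\gamma<1),\qquad
c_\dis(\gamma)=\sup_{t>1}\frac{\varphi_\gamma(t)}{\Psi(t)}\quad(0<\gamma<2).
\]

\begin{theorem}\label{thm:log}
Assume (\ref{eq:gamma}) and $\delta\to\delta_0\in[0,1)$.
\begin{enumerate}
\item[(a)] If $\gamma<1$, then $A_\all$ has the threshold $m_\all=c_\all(\gamma)\,\delta^{-2}\log k$. It is attained by centroid classifiers with overlapping subsets.
\item[(b)] If $\gamma<2$, then $A_\dis$ has the threshold $m_\dis=c_\dis(\gamma)\,\delta^{-2}\log k$. It is attained by NDC classifiers that leave some features unused.
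\end{enumerate}
In both parts, the best accuracy tends to $0$ if $m$ is at most $1-\eps$ times the threshold for a fixed $\eps>0$.
\end{theorem}

Theorems~\ref{thm:weak} and~\ref{thm:log} are proved in Sections~\ref{sec:algorithm} and~\ref{sec:selection}. Together they give the cost of disjointness.

\begin{corollary}\label{cor:ratio}
Assume (\ref{eq:gamma}), $\delta\to0$ and $d\delta^4=o(k\log k)$. Then
\[
\frac{m_\dis}{m_\all}=
\begin{cases}
1,&0<\gamma\le1/2,\\
(2-\sqrt{2\gamma})^2/(2-2\gamma)>1,&1/2<\gamma<1,\\
k^{\gamma-1+o(1)},&1<\gamma<2,\\
k/(2\log k),&\gamma>2.
\end{cases}
\]
\end{corollary}

\begin{proof}
Here $\Psi(t)=t(t-1)/4$. On $t>1$, the function $(t-1-\gamma)/\Psi(t)$ increases up to $t=1+\gamma+\sqrt{\gamma^2+\gamma}$ and then decreases. This point is at most $2$ exactly when $\gamma\le1/3$. Thus
\[
c_\all(\gamma)=4\big(\sqrt{1+\gamma}-\sqrt\gamma\big)^2\ \text{ for }\gamma\le\tfrac13,\qquad
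c_\all(\gamma)=2-2\gamma\ \text{ for }\tfrac13\le\gamma<1.
\]
Likewise, $(t-1-\gamma t/2)/\Psi(t)$ increases up to $t=1/(1-\sqrt{\gamma/2})$ and then decreases. Its maximum is
\[
(2-\sqrt{2\gamma})^2=2-2\gamma+2(1-\sqrt{2\gamma})^2,
\]
and the maximizer exceeds $2$ exactly when $\gamma>1/2$. Hence $c_\dis=c_\all$ for $\gamma\le1/2$, and $c_\dis=(2-\sqrt{2\gamma})^2$ for $1/2<\gamma<2$. Dividing the thresholds gives the result.
\end{proof}

An unbounded gap also occurs when the two variances stay fixed.

\begin{corollary}\label{cor:one}
Fix $\delta\in(0,1)$, and let $d=k^{\gamma+o(1)}$ with $1<\gamma<2$. With one training observation per class, a centroid classifier with overlapping subsets has accuracy tending to $1$. In contrast, $A_\dis(m)\to0$ whenever $m=o(\log k)$.
\end{corollary}

We prove this corollary at the end of Section~\ref{sec:selection}.

\section{Proof of the Main Theoretical Result}\label{sec:proof}
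Part (a) and the first claim in part (b) adapt the likelihood-threshold arguments of channel coding \citep{feinstein,verdu}. For (\ref{eq:main}), we show that an accurate disjoint classifier contains many tests with false alarm probability about $1/k$, all against one common class. We need three lemmas. Throughout, $k\ge4$ and $\ell_a=\log(dF_a/dF_u)$.

\begin{lemma}\label{lem:div}
The following hold uniformly in $a,b\in[0,1]$.
\begin{enumerate}
\item[(i)] $\kappa(a)\asymp\delta^2(a-u)^2$. If $\delta\to0$, then $\kappa(a)=(1/4+o(1))\,\delta^2(a-u)^2$.
\item[(ii)] $\int e^{\ell_b}\,dF_a=1+v(a-u)(b-u)$, where $v>0$ does not depend on $a$ or $b$.
\item[(iii)] $\int\ell_b^2\,dF_a\le C\kappa(b)$ and $\left|\int\ell_b\,dF_a\right|\le C\big(\kappa(b)+\sqrt{\kappa(a)\kappa(b)}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=g-1$ and $\tilde h=h/(1+uh)$. We have $0<g\le C$, and both $|\log g(x)|$ and $|h(x)|$ are at most $C\delta(1+x^2)$. Also,
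\[
e^{\ell_a}=1+(a-u)\tilde h\le C,\qquad \int\tilde h\,dF_u=0.
\]
This proves (ii) with $v=\int\tilde h^2\,dF_u=\int h^2/(1+uh)\,dF_0$. A Gaussian integral gives $\int h^2\,dF_0=(1-\delta^2)^{-1/2}-1$. Therefore $v\asymp\delta^2$, and $v\sim\delta^2/2$ if $\delta\to0$.

With $w=e^{\ell_a}$, we have $\kappa(a)=\int(w\log w-w+1)\,dF_u$. For $0<w\le C$, the integrand is comparable to $(w-1)^2$ and equals $(w-1)^2/2+O(|w-1|^3)$. Since $\int|\tilde h|^3\,dF_u\le C\delta^3$, part (i) follows.

For $b\le1/2$, the derivative of $\ell_b$ in $b$ is $h/(1+bh)$, which is at most $2|h|$ in absolute value. For $b>1/2$, we have $b-u\ge1/4$, and $|\ell_b|\le|\log g|$ because $1+bh$ and $1+uh$ both lie between $1$ and $g$. In both cases,
\[
|\ell_b(x)|\le C\delta\,|b-u|\,(1+x^2).
\]
With (i), this gives the first bound in (iii). The second follows from (i) and
\[
\left|\int\ell_b\,dF_a-\kappa(b)\right|=\left|(a-b)\int\ell_b\,h\,dF_0\right|\le C\delta^2\big(|a-u|+|b-u|\big)|b-u|.\qedhere
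\]
\end{proof}

In the next two lemmas, the training set is fixed. For $I\subset[p]$, let $K_j(I)=\sum_{i\in I}\kappa(\pi_{ij})$.

\begin{lemma}\label{lem:test}
There is a constant $C_0$, depending only on $\bar\delta$, with the following property. Let $j,y\in[k]$, and let $E$ be an event determined by $X(I)$ with $P_j(E)\ge\eta>0$. Put $R=\big(\sqrt{K_j(I)}+C_0\sqrt{K_y(I)}\big)^2$. Then
\[
\log\frac1{P_y(E)}\le R+C\sqrt{R/\eta}+\log\frac2\eta.
\]
\end{lemma}

\begin{proof}
The log-likelihood ratio of $P_j$ to $P_y$ on $X(I)$ is $T=\sum_{i\in I}(\ell_{\pi_{ij}}-\ell_{\pi_{iy}})(X_i)$. By Lemma~\ref{lem:div}(iii) and the Cauchy--Schwarz inequality, its mean under $P_j$ is at most
\[
K_j(I)+CK_y(I)+C\sqrt{K_j(I)K_y(I)}.
\]
This is at most $R$ if $C_0$ is large enough. Its variance is at most $C(K_j(I)+K_y(I))\le CR$. Chebyshev's inequality gives $P_j(T>t)\le\eta/2$ for $t=R+C\sqrt{R/\eta}$. Hence
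\[
P_y(E)\ge e^{-t}P_j(E\cap\{T\le t\})\ge e^{-t}\eta/2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:quantile}
Fix a disjoint classifier and $0<\eta<1/2$. Suppose that $G=\{j:P_j(\hat Y=j)\ge2\eta\}$ is nonempty. Then there are a class $y\in G$ and events $E_j$, $j\in G$, such that $E_j$ is determined by $X(I_j)$ and
\[
P_j(E_j)\ge\eta,\qquad\sum_{j\in G\setminus\{y\}}P_y(E_j)\le\log\frac1\eta.
\]
\end{lemma}

\begin{proof}
Write $f_j$ for $f_j(X(I_j))$. For $j\in G$, choose a quantile $t_j\in[-\infty,\infty]$ such that
\[
P_j(f_j<t_j)\le\eta\le P_j(f_j\le t_j),
\]
and let $E_j=\{f_j\le t_j\}$. Let $y$ maximize the pair $(t_j,j)$ over $G$ in lexicographic order.

The event $\{\hat Y=y,\ f_y\ge t_y\}$ has $P_y$-probability at least $\eta$. On this event no $E_j$ with $j\in G\setminus\{y\}$ occurs, since otherwise
\[
(f_j,j)\le(t_j,j)<(t_y,y)\le(f_y,y),
\]
and the classifier would prefer $j$ to $y$. The events $E_j$ are independent under $P_y$, because $P_y$ is a product measure and the subsets are disjoint. Thus
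\[
\eta\le\prod_{j\in G\setminus\{y\}}(1-P_y(E_j))\le\exp\Big(-\sum_{j\in G\setminus\{y\}}P_y(E_j)\Big).\qedhere
\]
\end{proof}

We now combine the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The bound (\ref{eq:main}).} Condition on $\mathcal D$ and on the randomness of the learner, and set $\eta=(\log k)^{-1/2}$. The conditional accuracy is at most $2\eta+|G|/k$. If $G$ is nonempty, take $y$ and $E_j$ from Lemma~\ref{lem:quantile}, and let
\[
R_j=\Big(\sqrt{K_j(I_j)}+C_0\sqrt{K_y(I_j)}\Big)^2.
\]
All but at most $1+k\log(1/\eta)/\log k=o(k)$ classes $j\in G$ satisfy $P_y(E_j)\le(\log k)/k$. For these classes, Lemma~\ref{lem:test} gives
\[
\log k-\log\log k\le R_j+C(\log k)^{1/4}\sqrt{R_j}+\log(2/\eta).
\]
Either $R_j\ge\log k$, or the middle term on the right is $O((\log k)^{3/4})$. In both cases $R_j\ge(1-o(1))\log k$, where the error term is deterministic.

Let $U=\sum_i\max_j\kappa(\pi_{ij})$ and $V=\max_lK_l([p])$. By disjointness, $\sum_jK_j(I_j)\le U$ and $\sum_jK_y(I_j)\le V$. The triangle inequality in $\mathbb R^k$ gives $\sum_jR_j\le(\sqrt U+C_0\sqrt V)^2$. Consequently,
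\begin{equation}\label{eq:G}
\frac{|G|}k\le o(1)+(1+o(1))\frac{(\sqrt U+C_0\sqrt V)^2}{k\log k}.
\end{equation}
This also holds when $G$ is empty.

We have $\E U=k\Hm$. By symmetry, each $K_l([p])$ has mean $\Hs$. It is a sum of independent variables in $[0,C_1]$ for a constant $C_1$. Since $e^z\le1+2z$ on $[0,1]$, we get $\E\exp(K_l([p])/C_1)\le\exp(2\Hs/C_1)$. Summing over $l$ and using Jensen's inequality yields
\[
\E V\le2\Hs+C_1\log k.
\]
Taking expectations in (\ref{eq:G}), and using $\E\sqrt{UV}\le\sqrt{\E U\,\E V}$, we obtain
\[
A_\dis(m)\le o(1)+(1+o(1))\left(\sqrt{\frac{\Hm}{\log k}}+C\sqrt{\frac{\Hs}{k\log k}}+\frac C{\sqrt k}\right)^2.
\]
This implies (\ref{eq:main}), because that bound is trivial when its main term exceeds $1$.

\emph{The two sufficient conditions.} For part (a), let every $I_j$ be $[p]$, and put $H=\Hs$. For part (b), assign feature $i$ to a class that maximizes $\kappa(\pi_{ij})$, breaking ties uniformly at random, and put $H=\Hm$. In both cases, predict the class with the largest value of
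\[
T_j=\sum_{i\in I_j}\ell_{\pi_{ij}}(X_i).
\]
In part (b) this is a disjoint classifier.

By symmetry, we may condition on $Y=1$. We no longer condition on $\mathcal D$. Then $T_1$ is a sum of $p$ i.i.d.\ terms. Its mean is $H$, and its variance is at most $CH$ by Lemma~\ref{lem:div}(iii). If $H\ge(1+2\eps)\log k$, it follows that $T_1>(1+\eps)\log k$ with probability tending to $1$.

For $j\ne1$, Lemma~\ref{lem:div}(ii) gives
\[
\E e^{T_j}=\Big(1+v\,\E\big[(\pi_{i1}-u)(\pi_{ij}-u)\one_{\{i\in I_j\}}\big]\Big)^p.
\]
The inner expectation does not change if $1$ is replaced by any other $l\ne j$. Since $\sum_{l\ne j}(\pi_{il}-u)=-(\pi_{ij}-u)$, it is nonpositive. Thus $\E e^{T_j}\le1$. By Markov's inequality, the probability that $T_j\ge(1+\eps)\log k$ for some $j\ne1$ is at most $k^{-\eps}$. The accuracy therefore tends to $1$.

\emph{The second claim in part (a).} With $I_j=[p]$, we have $T_j=\log(dP_j/dQ)$ for $Q=F_u^{\otimes p}$. Given $\mathcal D$, every classifier satisfies
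\[
\frac1k\sum_jP_j(\hat Y=j,\ T_j\le t)\le\frac{e^t}k\sum_jQ(\hat Y=j)=\frac{e^t}k.
\]
Hence $A_\all(m)\le e^t/k+P(T_1>t\mid Y=1)$. If $\Hs\le(1-2\eps)\log k$, take $t=(1-\eps)\log k$. The first term is $k^{-\eps}$, and the second tends to $0$ by Chebyshev's inequality.
\end{proof}

\section{Algorithm}\label{sec:algorithm}
The classifiers in Section~\ref{sec:proof} weight each feature according to its posterior. In this section, we show that unweighted centroid classifiers do as well, or nearly as well, for large blocks. We use two rules for choosing the subsets.

\begin{description}
\item[Partition rule.] Given $2\le r\le k$, assign feature $i$ to the class $j\le r$ with the smallest $S_{ij}$. The subsets of the other classes are empty.
\item[Overlap rule.] Given $\tau>0$, let $I_j=\{i:S_{ij}\le\tau\}$ for every $j\in[k]$.
\end{description}

Both take time linear in the size of the training set. For $r=k$, the partition rule is the assignment step in Algorithm~1 of \citet{fraiman}, with the cluster centers set to zero.

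More generally, consider any rule that decides which subsets contain feature $i$ from $(S_{i1},\ldots,S_{ik})$, in the same way for every $i$. Suppose that it treats the classes $1,\ldots,r$ symmetrically and leaves the other subsets empty. Define
\[
q=P(i\in I_1),\quad a=P(\theta_i=1\mid i\in I_1),\quad b=P(\theta_i=1\mid i\in I_2),\quad
\Gamma=\frac{pq\,\delta^2(a-u)^2}{1-q}.
\]

\begin{lemma}\label{lem:centroid}
Suppose that $q\le3/4$, $pq/\log k\to\infty$, $b\le u<a$, and $\liminf\Gamma/\log k>4$. Then the centroid classifier with these subsets has accuracy $r/k+o(1)$.
\end{lemma}

If $r=k$, then $a+(k-1)b=1$. For the partition rule, symmetry gives $P(\theta_i\le r\mid i\in I_2)=ru$, so $a+(r-1)b=ru$. In both cases, $b\le u$ follows from $a>u$.

\begin{proof}
By symmetry, it is enough to show that, given $Y=1$, class $1$ has the strictly smallest score with probability tending to $1$. Each $N_j=|I_j|$ with $j\le r$ is binomial with parameters $p$ and $q$. By the Chernoff bound, with probability tending to $1$ they all satisfy
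\[
\left|\frac{N_j}{pq}-1\right|\le\left(\frac{\log k}{pq}\right)^{1/4}=o(1).
\]
Call such a size typical. Subtracting a common term does not change the prediction, so we may compare
\[
W_j=\|X(I_j)\|_{dn}^2-\|X\|_{dn}^2=\sum_iw_iX_i^2,\qquad w_i=\frac{\one_{\{i\in I_j\}}}{N_j}-\frac1p.
\]

Fix $j\le r$, and condition on the single set $I_j$, of typical size. The $X_i$ remain independent. They have law $F_{a_j}$ on $I_j$ and law $F_{a_j'}$ outside it, where $a_1=a$, $a_j=b$ for $j\ge2$, and $qa_j+(1-q)a_j'=u$. Put $s^2=(1-q)/(pq)$. Then
\[
\E W_j=-\delta(a_j-u)\frac{1-N_j/p}{1-q},\qquad
\sum_iw_i^2=\frac1{N_j}-\frac1p\sim s^2,\qquad\max_i|w_i|=O(s^2).
\]
Choose $\eps>0$ such that $\delta(a-u)\ge2(1+2\eps)s\sqrt{\log k}$ for large $k$. Let $z=2(1+\eps)s\sqrt{\log k}$, and note that $z\to0$. The variance of $W_1$ is $O(s^2)$, so $W_1<-z$ with probability tending to $1$.

For $j\ge2$, we have $\E W_j\ge0$ and $a_j,a_j'\le4u$. Thus $\mathrm{Var}(X_i^2)\to2$ uniformly. Since $\E e^{X_i^2/4}\le\sqrt2$, Taylor's theorem gives $\log\E\exp(t(X_i^2-\E X_i^2))=(1+o(1))t^2$ uniformly for $t=O(z)$. Apply Markov's inequality to $e^{-\lambda W_j}$ with $\lambda=z/(2s^2)$, for which $\lambda w_i=O(z)$. We get
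\[
P(W_j\le-z\mid I_j)\le\exp\big(-\lambda z+(1+o(1))\lambda^2s^2\big)=k^{-(1+\eps)^2+o(1)}.
\]
A union bound over $2\le j\le r$ finishes the proof.
\end{proof}

Next we approximate the posterior when each feature is only weakly informative. Put
\[
\mu=\delta\sqrt{m/2},\qquad Z_j=\frac{m-S_j}{\sqrt{2m}},\qquad M=\max_j|Z_j|.
\]
Given the block label of the feature, the $Z_j$ are independent. All but one have the law of $Z=(m-\chi^2_m)/\sqrt{2m}$, and the remaining one has the law of $\mu+\rho Z$.

\begin{lemma}\label{lem:linear}
Suppose that $\mu\le k^{-c}$ for a fixed $c>0$. Then
\begin{equation}\label{eq:linear}
\E\max_j\big(k\pi_j-1-\mu Z_j\big)^2=o(\mu^2),\qquad \Hs\sim\frac{dm\delta^4}{8k}.
\end{equation}
If in addition $m/\log k\to\infty$ and $r/k\to\alpha\in(0,1]$, then
\begin{equation}\label{eq:max}
\Hm\sim\frac{dm\delta^4\log k}{4k^2},\qquad \E\max_{j\le r}(\pi_j-u)\sim\frac{\mu\sqrt{2\log k}}k.
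\end{equation}
\end{lemma}

\begin{proof}
We have $k\pi_j=\phi(\mu/\rho)$, where $\phi(s)=ke^{sZ_j}/\sum_le^{sZ_l}$. Differentiation gives $\phi(0)=1$, $\phi'(0)=Z_j-\bar Z$, and $|\phi''(s)|\le4M^2e^{2sM}$ for $s\ge0$. Here $\bar Z$ is the average of the $Z_l$. Since $\delta\le\sqrt2\mu$, it follows that
\[
\max_j|k\pi_j-1-\mu Z_j|\le C\mu|\bar Z|+C\mu^2\big(M+M^2e^{2\mu M/\rho}\big).
\]
The chi-square moment generating function gives $\E e^{|Z_j|/2}\le C$, so $\E e^{M/2}\le Ck$. Hence $\E M^8=O(\log^8k)$. By Jensen's inequality, $\E e^{8\mu M/\rho}\le(Ck)^{16\mu/\rho}=O(1)$. The second term in the display therefore has $L^2$ norm $O(\mu^2\log^2k)=o(\mu)$. Since $\E\bar Z^2\to0$, the first claim follows.

We have $\delta\to0$ and $\E Z_j^2\to1$. Lemma~\ref{lem:div}(i) now gives $\Hs\sim d\delta^2\mu^2/(4k)$, which is the second claim.

For (\ref{eq:max}), we use two standard facts. Cram\'er's moderate deviation theorem \citep[Chapter~VIII]{petrov} gives $\log P(\pm Z\ge z)\sim-z^2/2$ when $z\to\infty$ and $z=o(\sqrt m)$. Lemma~1 of \citet{laurent} gives $P(|Z|\ge\sqrt{2x}+x\sqrt{2/m})\le2e^{-x}$ for all $x>0$. By the first fact and independence, both $M/\sqrt{2\log k}$ and $\max_{j\le r}Z_j/\sqrt{2\log k}$ tend to $1$ in probability. By the second fact and a union bound, their fourth moments are bounded, so they converge in $L^2$. Combining this with (\ref{eq:linear}) gives the second claim in (\ref{eq:max}), and also $\E\max_j(\pi_j-u)^2\sim2\mu^2k^{-2}\log k$. Lemma~\ref{lem:div}(i) then gives the first.
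\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
(a) Since $m_\all\to\infty$ and surplus observations can be ignored, it suffices to consider $m\sim\xi m_\all$ for fixed $\xi>0$. Then $\mu^2=k^{1-\gamma+o(1)}$, and Lemma~\ref{lem:linear} gives $\Hs\sim\xi\log k$. Theorem~\ref{thm:main}(a) shows that $m_\all$ is a threshold.

Now use the overlap rule with $\tau=m$. By the central limit theorem, $q=P(Z_1\ge0)\to1/2$ and $\E\max(Z_1,0)\to1/\sqrt{2\pi}$. By (\ref{eq:linear}),
\[
q(a-u)=\E\big[(\pi_1-u)\one_{\{Z_1\ge0\}}\big]\sim\frac\mu{k\sqrt{2\pi}},\qquad\text{so}\qquad
\Gamma\sim\frac{dm\delta^4}{\pi k}\sim\frac{8\xi}\pi\log k.
\]
For $\xi>\pi/2$, Lemma~\ref{lem:centroid} shows that the accuracy tends to $1$.

(b) Let $m\sim\xi m_\dis$. Then $\mu^2=k^{2-\gamma+o(1)}$. Also $m/\log k\to\infty$, because $d\delta^4=o(k\log k)$. Lemma~\ref{lem:linear} gives $\Hm\sim\xi\log k$ and $\Hs/k\to\xi/2$. By (\ref{eq:main}), $\limsup A_\dis(m)\le\min(1,\xi)$.

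Conversely, fix $\alpha\in(0,1]$ with $\alpha<\xi$, and use the partition rule with $r=\lceil\alpha k\rceil$. Then $q=1/r$ and $pq\ge d$. By symmetry and (\ref{eq:max}),
\[
a-u=\E\max_{j\le r}(\pi_j-u)\sim\frac{\mu\sqrt{2\log k}}k,\qquad\text{so}\qquad
\Gamma\sim\frac{dm\delta^4\log k}{\alpha k^2}\sim\frac{4\xi}\alpha\log k.
\]
By Lemma~\ref{lem:centroid}, the accuracy tends to $\alpha$. If $\xi>1$, take $\alpha=1$. Otherwise, let $\alpha$ increase to $\xi$ sufficiently slowly with $k$.
\end{proof}

The factor $\pi/2$ is the familiar loss from replacing a weak Gaussian signal by its sign.

\section{Feature Selection}\label{sec:selection}
For smaller blocks, we keep only the features whose training variance in some class is unusually small. The overlap rule does this when $\tau$ is small, and it has the following disjoint version.

\begin{description}
\item[Selection rule.] Apply the overlap rule, and then discard every feature that lies in more than one subset.
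\end{description}

Since $L_{ij}$ decreases in $S_{ij}$, the condition $S_{ij}\le\tau$ can be written as $L_{ij}\ge\lambda$. Our choice of $\lambda$ uses the same balance between true and false selections as in sparse detection and classification \citep{donoho2004,ingster}.

Let $P_0$ and $\E_0$ refer to the law under which $S_1,\ldots,S_k$ are independent $\chi^2_m$ variables, and write $L=L_1$. The actual law of $(S_1,\ldots,S_k)$ has density $k^{-1}\sum_lL_l$ with respect to $P_0$. In the next two lemmas, we assume that
\[
\delta\to\delta_0,\qquad m\sim c\,\delta^{-2}\log k,\qquad\Lambda=c\,\Psi
\]
for a fixed $c>0$. Then $\E_0L^t=k^{\Lambda(t)+o(1)}$ for every fixed $t>0$.

\begin{lemma}\label{lem:moment}
If $t>1$ and $\Lambda(t)<t-1$, then $\E\sum_j\pi_j^t\le k^{\Lambda(t)+1-t+o(1)}$.
\end{lemma}

\begin{proof}
Choose $\eps>0$ with $\Lambda(t)<(1-\eps)(t-1)$. Then
\[
\E_0\big[L\one_{\{L>k^{1-\eps}\}}\big]\le k^{-(1-\eps)(t-1)}\,\E_0L^t\to0.
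\]
Given the block label of the feature, $k-1$ of the variables $L_l\one_{\{L_l\le k^{1-\eps}\}}$ are thus independent, lie in $[0,k^{1-\eps}]$, and have mean $1-o(1)$. By the Chernoff bound, the event $B=\{\sum_lL_l\ge k/2\}$ fails with probability at most $\exp(-k^\eps/10)$ for large $k$. Since $\sum_j\pi_j^t\le1$, the complement of $B$ is negligible. On $B$, a change of measure gives
\[
\E\Big[\one_B\sum_j\pi_j^t\Big]=\frac1k\,\E_0\Big[\one_B\Big(\sum_lL_l\Big)^{1-t}\sum_jL_j^t\Big]\le(k/2)^{1-t}\,\E_0L^t.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tilt}
Assume (\ref{eq:gamma}). Let $z\mapsto\beta z-\nu$ be the tangent line to $\Lambda$ at a point $t>1$. Put $\nu'=\nu$ for the overlap rule and $\nu'=\max(\nu,1)$ for the selection rule. If
\[
\gamma+\min(\beta-\nu',\ 2\beta-\nu'-1)>0,
\]
then for a suitable $\lambda$ the rule gives a centroid classifier whose accuracy tends to $1$.
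\end{lemma}

\begin{proof}
We have $\beta=\Lambda'(t)>0$. Let $\tilde P$ have density $L^t/\E_0L^t$ with respect to $P_0$. For small fixed $s>0$, the expectation of $L^{\pm s}$ under $\tilde P$ is $k^{\Lambda(t\pm s)-\Lambda(t)+o(1)}$. Markov's inequality shows that $\log L/\log k\to\beta$ in $\tilde P$-probability. So there is a sequence $\eps_k\to0$ with $\tilde P(k^{\beta-\eps_k}\le L\le k^{\beta+\eps_k})\ge1/2$. Taking $\lambda=k^{\beta-\eps_k}$, we obtain
\[
\alpha_0:=P_0(L\ge\lambda)\ge\tfrac12\,k^{-t(\beta+\eps_k)}\,\E_0L^t=k^{-\nu+o(1)}.
\]
For the selection rule, if $\alpha_0>1/k$, we increase $\lambda$ until $\alpha_0=1/k$. This is possible because $L$ has a continuous distribution. For both rules, we now have $\lambda\ge k^{\beta-o(1)}$ and $\alpha_0\ge k^{-\nu'-o(1)}$.

Let $\alpha_1=\E_0[L\one_{\{L\ge\lambda\}}]$, which is the probability that $L_{i1}\ge\lambda$ given $\theta_i=1$. Then $\lambda\alpha_0\le\alpha_1\le1$. Both rules satisfy
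\[
qa\ge u\alpha_1/e,\qquad q\le u\alpha_1+\alpha_0\le\alpha_1(u+1/\lambda).
\]
For the selection rule, the first inequality uses $(1-\alpha_0)^{k-1}\ge1/e$. It follows that $q\to0$ and $a\ge\min(1,\lambda/k)/(2e)$. In particular, $a/u\to\infty$. Therefore
\[
\Gamma\sim p\delta^2qa^2\ge\frac{d\delta^2}{2e^2}\,\lambda\alpha_0\min(1,\lambda/k)\ge k^{\gamma+\min(\beta-\nu',\,2\beta-\nu'-1)-o(1)}.
\]
Thus $\Gamma$ grows at least like a positive power of $k$, and so does $pq\ge(1-q)\Gamma$. Lemma~\ref{lem:centroid} applies with $r=k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
For part (a), let $c_*=c_\all$ and $J=[1,2]$. For part (b), let $c_*=c_\dis$ and $J=[1,\infty)$.

We first check that the supremum defining $c_*$ is positive and attained. The ratio $\varphi_\gamma/\Psi$ tends to $-\infty$ as $t\downarrow1$. It is positive at $t=2$ in part (a), and for large $t$ in part (b). In part (b), it also approaches a finite limit from above as $t\to\infty$. For $\delta_0=0$, this limit is $0$. For $\delta_0>0$, the claim follows from
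\[
2\delta_0^2\,\Psi(t)=t\log\frac1{1-\delta_0}-\log t+O(1).
\]
So a maximizer exists. Moreover, $c_*$ is a finite supremum of affine functions of $\gamma$. It is therefore convex, and continuous on its open domain.

\emph{Below the threshold.} By monotonicity, it suffices to take $m\sim c\,\delta^{-2}\log k$ with $0<c<c_*(\gamma)$. At a maximizer $t$, we have $\Lambda(t)<\varphi_\gamma(t)<t-1$, so Lemma~\ref{lem:moment} applies.

If $t\le2$, then $\sum_j(\pi_j-u)^2\le\sum_j\pi_j^2\le\sum_j\pi_j^t$. Lemma~\ref{lem:div}(i) gives
\[
\Hm\le\Hs\le Cd\delta^2\,\E\sum_j\pi_j^t\le k^{\Lambda(t)-\varphi_\gamma(t)+o(1)}\to0.
\]
The case $t>2$ occurs only in part (b). There we use $|\pi_j-u|\le\max_l\pi_l$ and Jensen's inequality to get
\[
\Hm\le Cd\delta^2\Big(\E\sum_j\pi_j^t\Big)^{2/t}\le k^{(2/t)(\Lambda(t)-\varphi_\gamma(t))+o(1)}\to0.
\]
By Theorem~\ref{thm:main} and $\Hs\le k\Hm$, the relevant accuracy tends to $0$.

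\emph{Above the threshold.} Given $\eps>0$, choose $\gamma'\in(0,\gamma)$ such that $c=c_*(\gamma')<(1+\eps)c_*(\gamma)$. We use only $m\sim c\,\delta^{-2}\log k$ observations per class. Then $\Lambda\ge\varphi_{\gamma'}$ on $J$, with equality at some $t>1$. Let $\beta z-\nu$ be the tangent line to $\Lambda$ at $t$.

The function $\beta z-\nu-\varphi_{\gamma'}(z)$ is convex and vanishes at $t$. It has the same one-sided derivatives at $t$ as $\Lambda-\varphi_{\gamma'}$, which is minimized over $J$ at $t$. Hence it is nonnegative on $J$. Evaluating it at $z=1$ and $z=2$ gives
\[
\beta-\nu\ge-\gamma',\qquad2\beta-\nu-1\ge-\gamma'.
\]
Lemma~\ref{lem:tilt} for the overlap rule now proves part (a). In part (b), we may also let $z\to\infty$, which gives $\beta\ge1-\gamma'/2$. The two inequalities then hold with $1$ in place of $\nu$ as well. Lemma~\ref{lem:tilt} for the selection rule proves part (b).
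\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
The claim about $A_\dis$ follows from Theorem~\ref{thm:log}(b). For $m=1$, use the overlap rule with $\tau=1$. The numbers $\alpha_0=P(\chi_1^2\le1)<0.7$ and $\alpha_1=P(\rho\chi_1^2\le1)>\alpha_0$ are fixed, and
\[
q=u\alpha_1+(1-u)\alpha_0\to\alpha_0,\qquad a-u=\frac{u(1-u)(\alpha_1-\alpha_0)}q.
\]
Thus $\Gamma\asymp d/k=k^{\gamma-1+o(1)}$, and Lemma~\ref{lem:centroid} applies.
\end{proof}

\section{Discussion}\label{sec:discussion}
Our results separate the two ingredients of the method of \citet{fraiman} in the Gaussian block model. Under the assumptions of Corollary~\ref{cor:ratio}, the dimensionality-normalized distance costs nothing to leading order, since no other scores on disjoint subsets give a smaller threshold. Disjointness is free when $\gamma\le1/2$, and its cost grows to a factor $k/(2\log k)$ when $\gamma>2$. Allowing the subsets to intersect, as Fraiman and Li suggested, removes this cost up to a factor of at most $\pi/2$, even though the true blocks do not intersect.

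The results are asymptotic in the number of classes. They concern independently assigned features, whereas the blocks of Fraiman and Li have exactly equal sizes. The lower bound covers all rules of the form (\ref{eq:rule}) with disjoint subsets, including those with estimated centroids. It does not cover a second stage that combines several subsets in one score. Our upper bounds use the known zero centroids and tuning values that depend on the model, and we have not analyzed the $k$-means iteration of Fraiman and Li.

Several questions remain. We have not evaluated the unrestricted threshold at $\gamma=1$ or the disjoint threshold at $\gamma=2$. We also have not shown that the factor $\pi/2$ is necessary for centroid classifiers. Finally, one could allow each feature to enter at most a given number of scores, and ask how much overlap is needed to come within a constant factor of the unrestricted threshold.

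\end{document}
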